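# Asymptotic normality of randomly truncated stochastic algorithms under noise conditions on shrinking balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelong's central limit theorem for randomly truncated stochastic algorithms requires a moment of order $p>2$ and a limiting covariance of the noise only in a fixed ball around the root. We determine how fast this ball may shrink with time. We keep his hypotheses on the mean function and his gains $\gamma_n=\gamma/(n+1)^\alpha$, $1/2<\alpha\le1$. We take the root in the interior of the first truncation set, and radii such that $\eta_n\downarrow0$ and $\eta_n/\sqrt{\gamma_n}\uparrow\infty$. If the noise series is only assumed to converge, no such radii are sufficient. If it has a finite angle bracket, we give a necessary and sufficient condition on the radii, which for $\eta_n=(n+1)^{-\beta}$ reads $\beta\le\min\{(1-\alpha)/2,\ \alpha p/(2p+4)\}$. If moreover the noise is conditionally Gaussian, isotropic and standard inside the ball, and the radii exceed $\sqrt{\gamma_n}$ by a power of $n$, the exact condition is a series test that depends on the dimension.

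**Key words:** stochastic approximation, central limit theorem, random truncations, local assumptions, sharp thresholds.

## 1 Introduction

To find the root $x^\star$ of a function $u$ observed with noise, Robbins and Monro (1951) iterate
$$X_{n+1}=X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1}.$$
When $u$ grows faster than linearly, the iterates may explode. Chen and Zhu (1986) prevent this by restarting the recursion whenever it leaves a compact set, which is then enlarged. Chen (2002, Theorem 3.3.1) proved that $(X_n-x^\star)/\sqrt{\gamma_n}$ is asymptotically normal for this algorithm under global conditions on the noise. Lelong (2010) showed that the moment and covariance conditions are needed only at the times when $|X_n-x^\star|\le\eta$, for a fixed $\eta>0$.

We ask how much further this localization can go. The limit theorem describes the algorithm at a distance of order $\sqrt{\gamma_n}$ from the root, so one might expect any radii $\eta_n\gg\sqrt{\gamma_n}$ to be enough. This is false. We find the exact answer in three settings, for radii such that $\eta_n\downarrow0$ and $\eta_n/\sqrt{\gamma_n}\uparrow\infty$, and for a root interior to the first compact set.

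1. Outside the ball, Lelong only assumes that the series $\sum\gamma_n\delta M_n$, localized on compact sets, converges. Under this assumption the ball cannot shrink at all.
2. This convergence is usually checked by showing that the series has a finite angle bracket. Under this stronger assumption the ball can shrink, and we characterize the radii for which the theorem survives. They must satisfy $\sum\gamma_n\eta_n^2=\infty$, and a second condition that involves the number of moments.
3. Suppose further that the noise is conditionally Gaussian, isotropic and standard inside the ball, and that $\eta_n\ge n^\epsilon\sqrt{\gamma_n}$ for some $\epsilon>0$. Then the exact condition is $\sum\gamma_n\varphi_d(\eta_n)=\infty$, where $d$ is the dimension and
$$\varphi_1(\eta)=\frac{\eta^{2/3}}{\log(1/\eta)},\qquad \varphi_2(\eta)=\frac{\eta}{\log(1/\eta)},\qquad \varphi_d(\eta)=\eta^{2-\frac{8}{d(d+2)}}\quad(d\ge3).\tag{1}$$

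The counterexamples are built for every function $u$ that satisfies Lelong's hypotheses, so the thresholds do not depend on $u$.

Section 2 defines the algorithm and states the results, which are compared with earlier work in Section 2.3. Section 3 contains the proofs.

## 2 A CLT under noise conditions on shrinking balls

Let $u:\mathbb R^d\to\mathbb R^d$ be continuous, and let $(K_j)_{j\ge0}$ be compact sets with $K_j\subset\operatorname{int}K_{j+1}$ and $\bigcup_jK_j=\mathbb R^d$. The gains are $\gamma_n=\gamma/(n+1)^\alpha$, with $\gamma>0$ and $1/2<\alpha\le1$. A *noise* is a sequence $(\delta M_n)$ of square integrable martingale increments for a filtration $(\mathcal F_n)$. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$.

Starting from a deterministic $X_0\in K_0$ and $\sigma_0=0$, set
$$X_{n+\frac12}=X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1},$$
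$$(X_{n+1},\sigma_{n+1})=\begin{cases}(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in K_{\sigma_n},\\ (X_0,\sigma_n+1)&\text{otherwise.}\end{cases}$$
Given deterministic radii $\eta_n>0$, put
$$\Delta_n=\frac{X_n-x^\star}{\sqrt{\gamma_n}},\qquad r_n=\frac{\eta_n}{\sqrt{\gamma_n}}.$$

### 2.1 Hypotheses

Fix $p>2$ and a symmetric positive definite matrix $\Sigma$. A prime denotes transposition.

**(A1)**

- *i.* $u(x^\star)=0$, and $(x-x^\star)\cdot u(x)>0$ for $x\ne x^\star$.
- *ii.* $u$ is differentiable at $x^\star$, with a symmetric Jacobian $A$.
- *iii.* The matrix $Q$ is positive definite, where $Q=A$ if $\alpha<1$ and $Q=A-\frac1{2\gamma}\mathrm{Id}$ if $\alpha=1$.

**(A2)** For every $q>0$, $\sum_n\gamma_{n+1}\delta M_{n+1}\mathbf 1_{\{|X_n-x^\star|\le q\}}$ converges a.s.

**(A2⁺)** For every $q>0$, $\sum_n\gamma_{n+1}^2\mathbb E_n|\delta M_{n+1}|^2\,\mathbf 1_{\{|X_n-x^\star|\le q\}}<\infty$ a.s.

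**(A3)**

- *i.* $\sup_n\mathbb E\big(|\delta M_{n+1}|^p\mathbf 1_{\{|X_n-x^\star|\le\eta_n\}}\big)<\infty$.
- *ii.* $\big(\mathbb E_n(\delta M_{n+1}\delta M_{n+1}')-\Sigma\big)\mathbf 1_{\{|X_n-x^\star|\le\eta_n\}}\to0$ in probability.

**(A4)** $x^\star\in\operatorname{int}K_0$.

**(A5)** $\eta_n\to0$ and $r_n\to\infty$. From some index on, $(\eta_n)$ is nonincreasing and $(r_n)$ is nondecreasing.

**Remark 1.**

1. Hypothesis (A2⁺) says that the martingale in (A2) has a finite angle bracket, so it implies (A2).
2. Under (A1-i) and (A2), almost surely $X_n\to x^\star$ and $(\sigma_n)$ is eventually constant. This pathwise result is Theorem 2 of Lelong (2008), and we use it throughout.
3. For constant radii, (A3) is equivalent to the noise hypothesis of Lelong (2010), with $p=2+\rho$.
4. Hypothesis (A4) is used only in the counterexamples. It implies Lelong's condition that $x^\star$ stays away from the boundaries of the $K_j$.

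### 2.2 Main results

We say that *the CLT holds* if $\Delta_n$ converges in distribution to $\mathcal N(0,V)$, where
$$V=\int_0^\infty e^{-Qt}\,\Sigma\,e^{-Qt}\,dt.$$

#### A convergent noise series

**Theorem 2.1.** *Assume (A1), (A4) and (A5). There is a noise satisfying (A2) and (A3) for which $|\Delta_n|\to\infty$ with probability at least $1/2$.*

#### A finite angle bracket

For a finite interval $I$ of integers, define
$$G(I)=\sum_{k\in I}\gamma_k\eta_k^2,\qquad H(I)=\sum_{k\in I}\gamma_kr_k^{-p}.$$
Consider the following conditions on the radii.

**(C1)** $\sum_n\gamma_n\eta_n^2=\infty$.

**(C2)** $H(I_j)\to0$ for every sequence of finite intervals such that $\min I_j\to\infty$ and $G(I_j)\to0$.

**Theorem 2.2.** *Assume (A1) and (A5).*

*(a) If (C1) and (C2) hold, then the CLT holds for every noise satisfying (A2⁺) and (A3).*

*(b) If (C1) or (C2) fails, and (A4) holds, then there is a noise satisfying (A3) and $\sum_n\gamma_n^2\mathbb E|\delta M_n|^2<\infty$ for which $(\Delta_n)$ is not tight.*

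**Corollary 2.3.** *Assume (A1) and (A4), and let $\eta_n=(n+1)^{-\beta}$ with $0<\beta<\alpha/2$. The CLT holds for every noise satisfying (A2⁺) and (A3) if and only if*
$$\beta\le\min\Big\{\frac{1-\alpha}2,\ \frac{\alpha p}{2p+4}\Big\}.$$
*For $\alpha=1$ and $\eta_n=(\log(n+2))^{-\beta}$ with $\beta>0$, the corresponding condition is $\beta\le1/2$.*

The second term of the minimum is the smaller one when $\alpha<(p+2)/(2p+2)$, so both regimes occur for every $p$. The minimum is always below $1/4$.

#### Isotropic Gaussian noise

We call a noise *Gaussian and standard in the ball* if
$$\delta M_{n+1}=s_nZ_{n+1},\qquad s_n=1\ \text{ on }\{|X_n-x^\star|\le\eta_n\},$$
where $s_n\ge0$ is $\mathcal F_n$-measurable and $Z_{n+1}$ is a standard Gaussian vector independent of $\mathcal F_n$. Such a noise satisfies (A3) with $\Sigma=\mathrm{Id}$ and every $p$. Let $\varphi_d$ be given by (1). Series involving $\varphi_d(\eta_n)$ run over large $n$.

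**Theorem 2.4.** *Assume (A1) and (A5), and that $r_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$.*

*(a) If $\sum_n\gamma_n\varphi_d(\eta_n)=\infty$, then the CLT holds, with $\Sigma=\mathrm{Id}$, for every noise that is Gaussian and standard in the ball and satisfies (A2⁺).*

*(b) If $\sum_n\gamma_n\varphi_d(\eta_n)<\infty$ and (A4) holds, then there is such a noise for which $|\Delta_n|\to\infty$ with positive probability.*

For $\eta_n=(n+1)^{-\beta}$ with $0<\beta<\alpha/2$, the test reads as follows.

| Dimension | The series diverges if and only if |
|---|---|
| $d=1$ | $\beta\le\frac32(1-\alpha)$ |
| $d=2$ | $\beta\le1-\alpha$ |
| $d\ge3$ | $\beta\le\frac{d(d+2)}{d^2+2d-4}\cdot\frac{1-\alpha}2$ |

### 2.3 Discussion of the assumptions and of earlier work

Pelletier (1998) and Lelong (2010) localize the noise conditions on a fixed neighbourhood of the root. Fort (2015) allows general adapted localizing events, but assumes that the algorithm eventually stays in them with probability close to one. Shrinking sets appear in other roles in Sharia and Zhong (2016), as truncation sets, and in Li, Luo and Zhang (2026), as tubes in which the iterates are shown to concentrate. We know of no earlier result that determines the size of the region on which the moment and covariance conditions must hold.

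Hypothesis (A3) does not assume that the algorithm visits the balls. Lelong writes his covariance condition as $\mathbb E_n(\delta M_{n+1}\delta M_{n+1}')\mathbf 1_{\{|X_n-x^\star|\le\eta\}}\to\Sigma$. With $\eta_n$ in place of $\eta$, that form would contain the statement $\mathbb P(|X_n-x^\star|\le\eta_n)\to1$. Lemma 3.4 shows that, under our other hypotheses, this statement is equivalent to the CLT itself.

Our form can be checked without knowing the trajectory. Suppose that $\delta M_{n+1}=U_n(X_n,Z_{n+1})-u(X_n)$ with i.i.d. data $Z_n$. For (A3), it suffices to control the $p$-th moment and the covariance of $U_n(x,Z)$ uniformly on $|x-x^\star|\le\eta_n$. The noise of our counterexamples depends on time and on the past, so they do not concern the model with a single function $U$.

The thresholds have the following heuristic meaning. Call $\gamma_{n+1}^2\mathbb E_n|\delta M_{n+1}|^2$ the *energy* of a step, so that (A2⁺) gives the noise a finite total energy. Keeping the iterates outside the ball during $I$ takes an energy of order $G(I)$. If (C1) fails, the noise can do so forever. The moment bound allows the noise to expel the iterates from the ball during $I$ with a probability of order $\min(1,H(I))$. If (C2) fails, the noise can expel them and keep them outside until a prescribed time, infinitely often.

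An isotropic Gaussian step cannot be aimed. From near the ball, a step of size $v$ has energy of order $v^2$ and lands in the ball with probability of order $(\eta/v)^d$. These quantities balance at $v=R:=\eta^{d/(d+2)}$. For $d\le2$, one such step is needed in every period of length $\log(1/\eta)$, time being measured by $\sum\gamma_n$. For $d\ge3$, the transience of Brownian motion gives a cheaper strategy. Small steps spread the iterates over a ball of radius $\ell$, and they then come near the inner ball only at rate $(\eta/\ell)^{d-2}$. Minimizing $\ell^2+R^2(\eta/\ell)^{d-2}$ gives $\varphi_d$.

## 3 Proofs of Theorems 2.1, 2.2 and 2.4

We state seven lemmas, deduce the theorems from them, and prove the lemmas in Section 3.2. Lemma 3.1 is the classical argument of Robbins and Siegmund (1971). The comparison with a linear recursion, followed by a martingale CLT, is the usual route to asymptotic normality, as in Lelong (2010). The Gaussian case uses the classical logarithmic and Newtonian potentials.

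### 3.1 Technical lemmas

We take $x^\star=0$. The letters $c,C$ denote positive constants that do not depend on the time indices. Put
$$t_n=\sum_{k=1}^n\gamma_k,\qquad Y_n=X_n-\gamma_{n+1}u(X_n),\qquad \xi_{n+1}=\delta M_{n+1}\mathbf 1_{\{|X_n|\le\eta_n\}},$$
$$B_n=\sqrt{\gamma_{n-1}/\gamma_n}\,(\mathrm{Id}-\gamma_nA)=\mathrm{Id}-\gamma_nQ+o(\gamma_n),\qquad \omega_n=\sup_{0<|x|\le\eta_n}\frac{|u(x)-Ax|}{|x|}.$$
By (A1), $\omega_n\to0$. By (A1) and continuity, there are $\lambda,L>0$ such that $x\cdot u(x)\ge2\lambda|x|^2$ and $|u(x)|\le L|x|$ for $|x|\le1$. Under (A4), choose $\mu\in(0,1]$ with $\{|x|\le\mu\}\subset K_0$; otherwise put $\mu=1$.

We fix a small $a>0$ and a large $n_0$ such that, for $n\ge n_0$, the monotonicity in (A5) holds and
$$L\gamma_n\le\tfrac14,\qquad 10\eta_n\le\mu,\qquad 2\omega_n\le a,\qquad \|B_n\|\le1-2a\gamma_n,$$
$$(1-L\gamma_{n+1})|x|\le|x-\gamma_{n+1}u(x)|\le(1-\lambda\gamma_{n+1})|x|\qquad(|x|\le1).\tag{2}$$

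Cut $\{n_0,n_0+1,\dots\}$ into consecutive intervals $J$, called *blocks*, with $\frac1{4L}\le\sum_{k\in J}\gamma_k\le\frac1{2L}$. The ratios $\eta_k/\eta_{k+1}$ and $r_{k+1}/r_k$ are at least $1$, and their product is $\sqrt{\gamma_k/\gamma_{k+1}}\le1+C\gamma_k$. Hence $\eta_k$ and $r_k$ vary by bounded factors on a block, and
$$c\eta_k^2\le G(J)\le C\eta_k^2,\qquad cr_k^{-p}\le H(J)\le Cr_k^{-p}\qquad(k\in J).\tag{3}$$

Finally, define a linear recursion and weights by
$$\Lambda_{n_0}=0,\qquad\Lambda_n=B_n\Lambda_{n-1}-\sqrt{\gamma_n}\,\xi_n,\qquad w_{n,k}=\gamma_k\prod_{i=k+1}^n(1-a\gamma_i).$$
All the lemmas assume (A1) and (A5).

**Lemma 3.1.** *Under (A2⁺), $\sum_n\gamma_n|X_n|^2<\infty$ a.s.*

**Lemma 3.2.** *Under (A3-i), $\sup_n\mathbb E|\Lambda_n|^p<\infty$, and for $n_0\le m\le n$,*
$$\mathbb P\big(|\Lambda_k|>r_k/4\text{ for some }k\in[m,n]\big)\le C\big(H([m,n])+r_m^{-p}\big).$$

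**Lemma 3.3.** *Let $n_0\le m\le n$. Suppose that $|X_m|\le\eta_m/4$, that $\sigma_n=\sigma_m$, and that $|\Lambda_k|\le r_k/4$ for all $k\in[m,n]$. Then $|X_n|\le\eta_n$ and*
$$|\Delta_n-\Lambda_n|\le r_me^{-a(t_n-t_m)}+2\omega_m\sum_{k=m+1}^nw_{n,k}|\Lambda_{k-1}|.\tag{4}$$

**Lemma 3.4.** *Under (A2) and (A3), the CLT holds if and only if $\mathbb P(|X_n|>\eta_n)\to0$.*

In the counterexamples, $\mathbf e$ is a unit vector, the $S_n$ are symmetric random signs, and the $Z_n$ are standard Gaussian vectors, all independent.

**Lemma 3.5.** *Assume (A4). Suppose that, from a time $T\ge n_0$ at which $|X_T|\le\mu$, the noise follows the rule*
$$\gamma_{k+1}\delta M_{k+1}=8\eta_kS_{k+1}\mathbf e\,\mathbf 1_{\{|X_k|\le2\eta_k\}}.\tag{5}$$
*As long as the rule is applied, $\eta_{k+1}<|X_{k+1}|\le\mu$. The energy it spends in a block $J$ is at most $CG(J)$.*

The last two lemmas concern Gaussian noise. Put $R(\eta)=\eta^{d/(d+2)}$ and $R_n=R(\eta_n)$. Note that
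$$(\eta/R(\eta))^d=R(\eta)^2,\qquad\text{and}\qquad\varphi_d(\eta)^{d/2}=R(\eta)^2\eta^{d-2}\ \text{ if }d\ge3.\tag{6}$$

**Lemma 3.6.** *Let the noise be Gaussian and standard in the ball, and assume (A2⁺). If $\sum_n\gamma_n\varphi_d(\eta_n)=\infty$, then almost surely $|X_n|\le\eta_n/4$ infinitely often.*

**Lemma 3.7.** *Let $Z$ be a standard Gaussian vector, and put*
$$v_n(x)=\begin{cases}R_n&\text{if }|x|\le2\eta_n,\\ 0&\text{if }|x|>2\eta_n\text{ and }d\le2,\\ \sqrt{\gamma_{n+1}\varphi_d(\eta_n)}&\text{if }|x|>2\eta_n\text{ and }d\ge3.\end{cases}$$
*For large $n$ there are functions $\Psi_n:\mathbb R^d\to[0,2R_n^2]$ such that $\sum_{k\ge n}\|\Psi_{k+1}-\Psi_k\|_\infty\le CR_n^2$ and, for $|x|\le1$,*
$$\mathbb E\Psi_n\big(x-\gamma_{n+1}u(x)+v_n(x)Z\big)\le\Psi_n(x)-cR_n^2\mathbf 1_{\{|x|\le2\eta_n\}}+C\gamma_n\varphi_d(\eta_n).\tag{7}$$

**Proof of Theorem 2.1.** For small $y$, the continuous map $x\mapsto A^{-1}y-A^{-1}(u(x)-Ax)$ sends the closed ball of radius $2|A^{-1}y|$ into itself. By Brouwer's theorem, $u(x)=y$ has a solution in that ball. So we can choose $N\ge n_0$ and points $x_n$, $n>N$, with
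$$u(x_n)=(-1)^n2L\eta_n\mathbf e,\qquad2\eta_n\le|x_n|\le C\eta_n\le\mu.$$

Take $\delta M_n=0$ for $n\le N$, and let $x_N$ be the deterministic value of $X_N$. For $n\ge N$, put
$$z_{n+1}=(x_n-x_{n+1})/\gamma_{n+1}-u(x_n).$$
The series $\sum\gamma_{n+1}z_{n+1}$ converges, since it is the sum of a telescoping series and an alternating series.

Let $\zeta_n$ be independent variables, independent of $(Z_n)$, equal to $1$ with probability $1-2^{-n}$ and to $1-2^n$ otherwise. They are centered. For $n\ge N$, set
$$\delta M_{n+1}=\begin{cases}\zeta_{n+1}z_{n+1}&\text{if }\zeta_k=1\text{ for all }N<k\le n,\\ \Sigma^{1/2}Z_{n+1}&\text{otherwise.}\end{cases}$$
In the first case $X_n=x_n$, which lies outside the ball of radius $\eta_n$ when $n>N$. Thus (A3) holds.

With probability at least $1-2^{-N}$, the first case always applies. Then the series in (A2) converges, and $|\Delta_n|\ge2r_n\to\infty$. On the complementary event, the noise is eventually equal to $\Sigma^{1/2}Z_{n+1}$, and the series in (A2) converges a.s. because $\sum\gamma_n^2<\infty$. ∎

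**Proof of Theorem 2.2(a).** Fix $\varepsilon>0$. By (C2), there are $\delta>0$ and $n_1$ such that $H(I)\le\varepsilon$ whenever $\min I\ge n_1$ and $G(I)\le2\delta$.

Let $m=m(n)$ be the largest integer with $G([m,n])\ge\delta$. By (C1), it exists for large $n$ and tends to infinity. Moreover $G([m,n])\le\delta+\gamma_m\eta_m^2\le2\delta$ for large $n$.

If $|X_k|>\eta_k/4$ for all $k\in[m,n]$, then $\sum_{k\ge m}\gamma_k|X_k|^2\ge\delta/16$. The probability of this event tends to zero by Lemma 3.1. The probability that $\sigma_n\ne\sigma_m$ also tends to zero. Apply Lemma 3.3 from a time $k\in[m,n]$ at which $|X_k|\le\eta_k/4$. Together with Lemma 3.2, this gives
$$\limsup_n\mathbb P(|X_n|>\eta_n)\le C\varepsilon.$$
Since $\varepsilon$ is arbitrary, Lemma 3.4 applies. ∎

**Proof of Theorem 2.2(b).** Suppose first that (C1) fails. Without noise the algorithm converges to $0$, so it satisfies $|X_N|\le\mu$ at some deterministic time $N\ge n_0$. Use zero noise until then, and rule (5) from time $N$ on. By Lemma 3.5, the total energy is at most $C\sum\gamma_n\eta_n^2<\infty$, and $|X_n|>\eta_n$ for all $n>N$. So (A3) holds and $|\Delta_n|\to\infty$.

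Suppose now that (C2) fails. There are intervals with $\min I_j\to\infty$, $G(I_j)\to0$ and $H(I_j)\ge c$. By (3), we may enlarge them to unions of blocks. After passing to a subsequence, they are disjoint and $\sum_jG(I_j)<\infty$.

*Step 1: the noise.* At time $0$, independently of $(S_n,Z_n)$, draw a block $J_j\subset I_j$ for each $j$, with $\mathbb P(J_j=J)=H(J)/H(I_j)$. By (3),
$$\mathbb P(k\in J_j)\le Cr_k^{-p}\qquad(k\in I_j).\tag{8}$$
Let $T_j$ be the first $k\in J_j$ with $|X_k|>\eta_k$, and $T_j=\infty$ if there is none. Fix a large constant $\theta$, and define the noise as follows.

- If $k\in J_j$ and $k<T_j$, take $\delta M_{k+1}=\theta r_kS_{k+1}\mathbf e$.
- If $T_j\le k\le\max I_j$ and $|X_{T_j}|\le\mu$, use rule (5).
- At all other times, take $\delta M_{k+1}=\Sigma^{1/2}Z_{k+1}$.

*Step 2: the hypotheses.* During $I_j$, the first two rules spend an energy of at most $(\theta^2+C)G(I_j)$. Hence $\sum\gamma_n^2\mathbb E|\delta M_n|^2<\infty$.

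By Lemma 3.5, the second rule is only used when $|X_k|>\eta_k$. By (8), we get $\mathbb E|\xi_{k+1}|^p\le C+C\theta^p$. Also by (8), the matrix in (A3-ii) at time $k$ is nonzero with probability at most $Cr_k^{-p}$. Thus (A3) holds.

*Step 3: the iterates leave the ball.* Let $j$ be large and condition on $J_j=[m,n]$. For $m\le k<T_j\wedge n$, we have $|X_k|\le\eta_k$, and the random displacement has norm $\theta\gamma_{k+1}r_k\le\eta_k$. So $|X_{k+1}|\le2\eta_k$ and no truncation occurs. By (2) and $\gamma_{k+1}\ge\gamma_k/2$,
$$\mathbb E_k|X_{k+1}|^2=|Y_k|^2+\theta^2\gamma_{k+1}^2r_k^2\ge|X_k|^2+(\theta^2/2-2L)\gamma_{k+1}\eta_k^2.$$
Sum these inequalities up to $T_j\wedge n$. The total increase of $|X_k|^2$ is at most $4\eta_m^2$, and $\sum_{k=m}^{n-1}\gamma_{k+1}\eta_k^2\ge c\eta_m^2$. Therefore
$$4\eta_m^2\ge c\,(\theta^2/2-2L)\,\eta_m^2\;\mathbb P(T_j=\infty\mid J_j=[m,n]),$$
where $c$ does not depend on $\theta$. We choose $\theta$ so that this probability is at most $1/2$.

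Since $X_n\to0$ a.s., we have $\mathbb P(T_j<\infty,\ |X_{T_j}|>\mu)\to0$. With $n_j=\max I_j$, Lemma 3.5 now gives
$$\liminf_j\mathbb P(|\Delta_{n_j}|>r_{n_j})\ge1/2.$$
Hence $(\Delta_n)$ is not tight. ∎

**Proof of Corollary 2.3.** For power radii, (C1) means $\alpha+2\beta\le1$. The ratio of the $n$-th terms of $H$ and $G$ is a constant multiple of $(n+1)^{(p+2)\beta-\alpha p/2}$.

If $\beta\le\alpha p/(2p+4)$, this ratio is bounded and (C2) holds. Otherwise it tends to infinity. In that case, if (C1) holds, the terms of $H$ tend to zero and have an infinite sum. So there are intervals with $\min I_j\to\infty$ and $1\le H(I_j)\le2$. They satisfy $G(I_j)\to0$, and (C2) fails.

For $\alpha=1$ and logarithmic radii, $\sum\gamma_nr_n^{-p}<\infty$, which gives (C2), and (C1) means $2\beta\le1$. ∎

**Proof of Theorem 2.4(a).** Choose $p>2$ with $\epsilon p>1$, so that $\sum\gamma_nr_n^{-p}<\infty$. By Lemma 3.2, almost surely $|\Lambda_k|\le r_k/4$ for all large $k$. The truncations also stop. Lemmas 3.6 and 3.3 then show that almost surely $|X_n|\le\eta_n$ for all large $n$. We conclude by Lemma 3.4. ∎

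**Proof of Theorem 2.4(b).** Let $N$ be large, and take $s_n=1$ for $n<N$. The event $\mathcal E=\{\eta_N<|X_N|\le\mu/2\}$ has positive probability, because the last step has a positive density and $\{|x|\le\mu\}\subset K_0$. Outside $\mathcal E$, keep $s_n=1$ forever.

On $\mathcal E$, let $T$ be the first $n>N$ with $|X_{n-\frac12}|\notin(\eta_n,\mu]$. Take $s_n=v_n(X_n)/\gamma_{n+1}$ for $N\le n<T$, and $s_n=1$ for $n\ge T$. This noise is Gaussian and standard in the ball. We have $X_n=X_{n-\frac12}$ for $N<n<T$, and in the rest of this proof $X_T$ denotes the value before a possible truncation. All estimates below hold on $\mathcal E$, and $o(1)$ denotes a deterministic quantity that tends to zero as $N\to\infty$.

Summing (7) up to $T$ gives
$$\mathbb E_N\sum_{N\le n<T}R_n^2\mathbf 1_{\{|X_n|\le2\eta_n\}}\le CR_N^2+C\sum_{n\ge N}\gamma_n\varphi_d(\eta_n)=o(1).\tag{9}$$
Consequently $\mathbb E_N\sum_{N\le n<T}v_n(X_n)^2=o(1)$, and (A2⁺) holds.

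For $N\le n<T$, we have $\mathbb E_n|X_{n+1}|^2\le|X_n|^2+d\,v_n(X_n)^2$. Hence
$$\mathbb P_N(T<\infty,\ |X_T|>\mu)\le\mu^{-2}\big(|X_N|^2+o(1)\big)\le\tfrac14+o(1).$$

It remains to bound the probability of entering the ball. If $|X_n|\le2\eta_n$, the bound on the Gaussian density and (6) give
$$\mathbb P_n(|X_{n+1}|\le\eta_{n+1})\le C(\eta_n/R_n)^d=CR_n^2.$$
If $|X_n|>2\eta_n$, then $|Y_n|>\frac32\eta_n$ and $v_n(X_n)\le\sqrt{\gamma_n}$. The same probability is then at most $\mathbb P(|Z|\ge r_n/2)$, which is summable since $r_n\ge n^\epsilon$. By (9),
$$\mathbb P_N(T<\infty,\ |X_T|\le\eta_T)=o(1).$$
For $N$ large, we obtain $\mathbb P_N(T=\infty)\ge1/2$ on $\mathcal E$. When $T=\infty$, we have $|\Delta_n|>r_n$ for all $n\ge N$. ∎

### 3.2 Proofs of the lemmas

#### 3.2.1 Proof of Lemma 3.1

Almost surely, for large $n$, we have $|X_n|\le1$ and no truncation occurs. Then (2) gives
$$|X_{n+1}|^2\le(1-\lambda\gamma_{n+1})|X_n|^2-2\gamma_{n+1}Y_n\cdot\delta M_{n+1}+\gamma_{n+1}^2|\delta M_{n+1}|^2.$$
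Multiply the last two terms by $\mathbf 1_{\{|X_n|\le1\}}$. By (A2⁺), the first is then the increment of a martingale with finite angle bracket. The second is nonnegative, and its conditional expectations have a finite sum. Both series converge a.s., and summing the inequality proves the lemma. ∎

#### 3.2.2 Proof of Lemma 3.2

With $\Pi_{n,k}=B_n\cdots B_{k+1}$, we have
$$\Lambda_n=-\sum_{k=n_0+1}^n\sqrt{\gamma_k}\,\Pi_{n,k}\xi_k,\qquad\gamma_k\|\Pi_{n,k}\|^2\le w_{n,k}.\tag{10}$$
The inequalities of Burkholder and Minkowski, and Proposition A.1, give
$$\|\Lambda_n\|_p^2\le C\sum_kw_{n,k}\|\xi_k\|_p^2\le C.$$

For $k$ in a block $J$ with first element $l$, write
$$\Lambda_k=\Lambda_l+\sum_{i=l+1}^k(B_i-\mathrm{Id})\Lambda_{i-1}-\sum_{i=l+1}^k\sqrt{\gamma_i}\,\xi_i.$$
We have $\|B_i-\mathrm{Id}\|\le C\gamma_i$ and $\sum_{i\in J}\gamma_i\le C$. The same two inequalities and Doob's inequality therefore give $\|\max_{k\in J}|\Lambda_k|\|_p\le C$. By Markov's inequality and (3),
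$$\mathbb P\big(|\Lambda_k|>r_k/4\text{ for some }k\in J\big)\le CH(J).$$
Sum over the blocks that meet $[m,n]$. At most two of them are not contained in $[m,n]$, and each of these contributes at most $Cr_m^{-p}$. ∎

#### 3.2.3 Proof of Lemma 3.3

When $|X_k|\le\eta_k$, the recursion reads
$$\frac{X_{k+\frac12}}{\sqrt{\gamma_{k+1}}}=B_{k+1}\Delta_k-\sqrt{\gamma_{k+1}}\,\xi_{k+1}+\rho_k,\qquad|\rho_k|\le2\gamma_{k+1}\omega_k|\Delta_k|,\tag{11}$$
where $\rho_k=-\sqrt{\gamma_{k+1}}\,(u(X_k)-AX_k)$. Put $D_k=|\Delta_k-\Lambda_k|$. If this step is not truncated, then $2\omega_k\le a$ gives
$$D_{k+1}\le(1-a\gamma_{k+1})D_k+2\gamma_{k+1}\omega_k|\Lambda_k|.\tag{12}$$

We have $D_m\le r_m/2$. If $D_k\le r_k/2$ for some $k\in[m,n]$, then $|\Delta_k|\le3r_k/4$, so $|X_k|\le\eta_k$. If moreover $k<n$, then (12) applies and gives $D_{k+1}\le r_k/2\le r_{k+1}/2$. By induction, $|X_k|\le\eta_k$ on $[m,n]$. Iterating (12) gives (4). ∎

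#### 3.2.4 Proof of Lemma 3.4

The condition is necessary because $r_n\to\infty$. Assume that it holds.

*Step 1: $X_n/\eta_n\to0$ in probability.* Fix $N\ge n_0$ and put, for $n\ge N$,
$$W_n=\min(1,|X_n|^2/\eta_n^2)\,\mathbf 1_{\{\sigma_n=\sigma_N\}}.$$
If $|X_n|>\eta_n$, then $W_{n+1}\le W_n$, whatever the noise does. If $|X_n|\le\eta_n$, then (11) and $r_{n+1}\ge r_n$ give
$$\mathbb E_nW_{n+1}\le(1-a\gamma_{n+1})W_n+\gamma_{n+1}r_n^{-2}\,\mathbb E_n|\xi_{n+1}|^2.$$
Therefore
$$\mathbb EW_{n+1}\le(1-a\gamma_{n+1})\mathbb EW_n+\gamma_{n+1}\big(a\,\mathbb P(|X_n|>\eta_n)+Cr_n^{-2}\big).$$
By Proposition A.1, $\mathbb EW_n\to0$. The probability of a truncation after time $N$ tends to zero as $N\to\infty$, which proves the claim.

*Step 2: $\Delta_n-\Lambda_n\to0$ in probability.* Let $m=m(n)$ be the largest integer below $n$ with $t_n-t_m\ge r_m$. Then $m\to\infty$, and by maximality $t_n-t_m\le\gamma_{m+1}+r_{m+1}\le Cr_m$. Hence $H([m,n])\le Cr_m^{1-p}\to0$.

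By Step 1 and Lemma 3.2, the hypotheses of Lemma 3.3 hold with probability tending to one. The right-hand side of (4) has expectation at most $r_me^{-ar_m}+C\omega_m$, which tends to zero.

*Step 3: the limit of $\Lambda_n$.* We use the martingale CLT (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device) in the following form. If the angle brackets of a square integrable martingale array converge in probability to a constant matrix $V$, and the $p$-th moments of its increments have a sum tending to zero, then its terminal values converge in law to $\mathcal N(0,V)$.

For the array (10), the sum of the $p$-th moments is at most $C\sum_kw_{n,k}\gamma_k^{p/2-1}$, which tends to zero.

By (A3-ii) and our assumption, $\mathbb E_{k-1}(\xi_k\xi_k')\to\Sigma$ in probability. The convergence also holds in $L^1$, since the sequence is bounded in $L^{p/2}$. By Proposition A.1, the angle bracket differs from
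$$V_n=\sum_k\gamma_k\Pi_{n,k}\Sigma\Pi_{n,k}'$$
by a term that tends to zero in $L^1$. Finally, $V_n=B_nV_{n-1}B_n+\gamma_n\Sigma$ and $QV+VQ=\Sigma$. So $V_n-V=B_n(V_{n-1}-V)B_n+o(\gamma_n)$, and $V_n\to V$ by Proposition A.1. ∎

#### 3.2.5 Proof of Lemma 3.5

If $2\eta_k<|X_k|\le\mu$, the noise vanishes, and (2) gives $\frac32\eta_k<|X_{k+\frac12}|\le\mu$. If $|X_k|\le2\eta_k$, then $|Y_k|\le2\eta_k$, and so $6\eta_k\le|X_{k+\frac12}|\le10\eta_k\le\mu$. Neither step is truncated, and the first claim follows by induction.

In the second case, let $l>k$ lie in the same block $J$ as $k$. By (2) and induction on $l$,
$$|X_l|\ge6\eta_k\prod_{i\in J}(1-L\gamma_i)\ge3\eta_k>2\eta_l.$$
So the noise (5) is nonzero at most once in $J$. Its energy is then $64\eta_k^2\le CG(J)$. ∎

#### 3.2.6 Proof of Lemma 3.6

For $0<\eta\le1/10$ and $R=R(\eta)$, define $\Phi_\eta(x)=0$ if $|x|\le\eta$, and otherwise
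$$\Phi_\eta(x)=\begin{cases}R^2\min\Big(1,\dfrac{\log(|x|/\eta)}{\log(1/\eta)}\Big)&\text{if }d\le2,\\[2mm] R^2\big(1-(\eta/|x|)^{d-2}\big)&\text{if }d\ge3.\end{cases}\tag{13}$$
This function is continuous, takes values in $[0,R^2]$, and is superharmonic on $\{|x|>\eta\}$. For $d=1$, this means that it is concave on each half-line.

As a function of $\eta$, it is locally Lipschitz with derivative bounded by $CR(\eta)^2/\eta$. Hence
$$\|\Phi_\eta-\Phi_{\tilde\eta}\|_\infty\le C\big(R(\eta)^2-R(\tilde\eta)^2\big)\qquad(\tilde\eta\le\eta).\tag{14}$$

If $0<b<1$, $|x|\le1$ and $\eta\le|y|\le(1-b)|x|$, then
$$\Phi_\eta(y)\le\Phi_\eta(x)-b\,\varphi_d(\eta)+b|x|^2.\tag{15}$$
For $d\le2$, this follows from $\Phi_\eta(x)-\Phi_\eta(y)=\varphi_d(\eta)\log(|x|/|y|)$. For $d\ge3$, the difference is at least $b\,\varphi_d(\eta)^{d/2}|x|^{2-d}$ by (6). This is at least $b\,\varphi_d(\eta)$ when $|x|^2\le\varphi_d(\eta)$. When $|x|^2>\varphi_d(\eta)$, (15) is immediate.

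Now let $\Phi_n$ be the function (13) for the radius $\eta_{n+1}/12$, and put
$$\pi_n=\mathbb P_n\big(|X_{n+\frac12}|\le\eta_{n+1}/4\big),\qquad N_n=\sum_{k=n_0}^{n-1}\big(\Phi_k(X_{k+\frac12})-\mathbb E_k\Phi_k(X_{k+\frac12})\big).$$
The martingale $(N_n)$ has bounded increments. Almost surely, it either converges or oscillates between $-\infty$ and $+\infty$ (Durrett, 2019, Section 4.3). In particular, $\mathbb P(N_n\to+\infty)=0$.

Consider the event that $|X_n|>\eta_n/4$ for all large $n$. Almost surely on this event, for large $n$, we have $X_{n+1}=X_{n+\frac12}$, $|X_n|\le1$ and $|Y_n|\ge\frac34|X_n|\ge\eta_{n+1}/6$. Proposition A.2 and (15), with $b=\lambda\gamma_{n+1}$, then give
$$\Phi_n(X_{n+1})-\Phi_n(X_n)\le N_{n+1}-N_n-c\gamma_n\varphi_d(\eta_n)+C\big(\gamma_n|X_n|^2+\gamma_{n+1}^2s_n^2+\pi_n\big).$$

The three terms in parentheses are summable on this event. For the first this is Lemma 3.1, and for the second it is (A2⁺). For the third it is Lévy's conditional Borel–Cantelli lemma, since $|X_{n+\frac12}|\le\eta_{n+1}/4$ occurs only finitely often. The partial sums of the left-hand side are bounded, by (14). Since $\sum\gamma_n\varphi_d(\eta_n)=\infty$, it follows that $N_n\to+\infty$. The event therefore has probability zero. ∎

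#### 3.2.7 Proof of Lemma 3.7

Write $\eta=\eta_n$, $R=R_n$, $v=v_n(x)$ and $y=x-\gamma_{n+1}u(x)$.

*The case $d\le2$.* Take $\Psi_n=R^2-\Phi_\eta$. The bound on the variations follows from (14).

If $|x|>2\eta$, then $v=0$, and (2) gives
$$\Phi_\eta(x)-\Phi_\eta(y)\le\varphi_d(\eta)\log(|x|/|y|)\le C\gamma_n\varphi_d(\eta).$$

If $|x|\le2\eta$, then $\Phi_\eta(x)\le R^2\log2/\log(1/\eta)=o(R^2)$. For large $n$ we have $|y|\le R$. On $\{|Z|\ge2\}$ we then get $|y+RZ|\ge R$, and so $\Phi_\eta(y+RZ)\ge2R^2/(d+2)$. This proves (7).

*The case $d\ge3$.* Put $\ell=\sqrt{\varphi_d(\eta)}$. By (6), $\ell^d=R^2\eta^{d-2}$, so $\ell\ge\eta$ and $\ell/R\to0$. Let $h(x)=(\eta^2+|x|^2)^{1/2}$ and
$$\Psi_n(x)=\ell^2\Big[(\ell/h(x))^{d-2}+(\ell/h(x))^{d-5/2}\Big].$$
Then $0\le\Psi_n\le2\ell^d\eta^{2-d}=2R^2$. The derivative of this expression in $\eta$ is bounded by $C\Psi_n/\eta\le CR^2/\eta$. As in (14), this gives the bound on the variations.

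If $|x|\le2\eta$, then $\Psi_n(x)\ge cR^2$. For $0<b<d$, we have $\sup_y\mathbb E|y+RZ|^{-b}\le CR^{-b}$. Hence $\mathbb E\Psi_n(y+RZ)\le C\ell^2=o(R^2)$, which proves (7).

Let $|x|>2\eta$, so that $v^2=\gamma_{n+1}\ell^2\le\eta^2$ for large $n$. Write $\nabla^2$ for the Laplacian. For $b>0$,
$$\nabla^2h^{-b}=-bd\,h^{-b-2}+b(b+2)|x|^2h^{-b-4}\le-b(d-2-b)h^{-b-2}.$$
Thus $\nabla^2\Psi_n\le-c(\ell/h)^{d-1/2}$ everywhere. For $s\le v^2$ and $|Z|\le1$, we have $h(y+\sqrt sZ)\le h(y)+\eta\le2h(x)$. With $z=\ell/h(x)$, the heat equation gives
$$\mathbb E\Psi_n(y+vZ)-\Psi_n(y)=\frac12\int_0^{v^2}\mathbb E\,\nabla^2\Psi_n(y+\sqrt sZ)\,ds\le-c\gamma_{n+1}\ell^2z^{d-1/2}.$$
By (2), $h(y)\ge(1-L\gamma_{n+1})h(x)$, so $\Psi_n(y)\le(1+C\gamma_{n+1})\Psi_n(x)$. Altogether,
$$\mathbb E\Psi_n(y+vZ)-\Psi_n(x)\le\gamma_{n+1}\ell^2\big(Cz^{d-2}+Cz^{d-5/2}-cz^{d-1/2}\big).$$
The expression in parentheses is bounded above on $z>0$, which proves (7). ∎

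## 4 Conclusion

If the noise series is only known to converge, the fixed ball in Lelong's theorem cannot be replaced by shrinking balls in the sense of (A3). With a finite angle bracket it can, and Theorem 2.2 identifies all the sufficient radii among those satisfying (A5). They are much larger than the fluctuation scale: for the gain $\gamma/(n+1)$, the critical order on the logarithmic scale is $(\log n)^{-1/2}$. Isotropic Gaussian noise allows smaller radii, by an amount that depends on the dimension. We have not treated radii that violate (A5), nor the Gaussian case with radii within a subpolynomial factor of $\sqrt{\gamma_n}$.

## A Some elementary results

**Proposition A.1.** *We have $\sum_{k=n_0+1}^nw_{n,k}\le1/a$, and $\sum_{k=n_0+1}^nw_{n,k}y_k\to0$ whenever $y_k\to0$. In particular, a nonnegative sequence satisfying $z_n\le(1-a\gamma_n)z_{n-1}+o(\gamma_n)$ tends to zero.*

*Proof.* The sum $\sum_kaw_{n,k}$ telescopes to $1-\prod_{i=n_0+1}^n(1-a\gamma_i)\le1$. For fixed $k$, $w_{n,k}\to0$ because $\sum\gamma_i=\infty$. These two facts give the second claim. The third follows by iterating the inequality. ∎

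**Proposition A.2.** *Let $\Phi_\eta$ be given by (13), and let $Z$ be a standard Gaussian vector. For $|y|\ge2\eta$ and $v\ge0$,*
$$\mathbb E\Phi_\eta(y+vZ)\le\Phi_\eta(y)+C\big(v^2+\mathbb P(|y+vZ|\le3\eta)\big),$$
*where $C$ depends only on $d$.*

*Proof.* We may assume $v>0$. Put $q=(|y|-\eta)/v$ and $\nu=\max(d-2,0)$.

By superharmonicity, the mean of $\Phi_\eta$ on a sphere of center $y$ and radius at most $|y|-\eta$ does not exceed $\Phi_\eta(y)$. Moreover,
$$\sup\Phi_\eta-\Phi_\eta(y)\le R^2(\eta/|y|)^\nu,\qquad\mathbb P(|Z|>q)\le C(1+q^\nu)e^{-q^2/2}.$$
Conditioning on $|Z|$ and using $q\le|y|/v$, we obtain
$$\mathbb E\Phi_\eta(y+vZ)-\Phi_\eta(y)\le CR^2\big(1+(\eta/v)^\nu\big)e^{-q^2/2}.$$

Next,
$$R^2\big(1+(\eta/v)^\nu\big)\le2\big(v^2+(\eta/v)^d\big).$$
For $v<\eta$, this holds because $R\le1$ and $\nu\le d$. For $v\ge\eta$, the left-hand side is at most $2R^2$, and (6) gives $R^2\le\max(v^2,(\eta/v)^d)$.

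Finally, consider the ball of center $2\eta y/|y|$ and radius $\eta$. It is contained in $\{|x|\le3\eta\}$, and all its points are within distance $|y|-\eta$ of $y$. Integrating the Gaussian density over it gives
$$\mathbb P(|y+vZ|\le3\eta)\ge c\,(\eta/v)^de^{-q^2/2}.$$
The last three displays prove the proposition. ∎
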